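# A SHORT PROOF OF THE UNIFIED POWER LOWER BOUND FOR E-HC

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short proof of the main power theorem for e-HC, an anytime-valid sequential version of Higher Criticism. The theorem bounds the expected log-wealth from below and asserts almost-sure divergence once the cumulative signal outgrows $\log T$. The original argument combines a Hedge regret bound with Freedman's inequality. Ours uses one Taylor estimate and convexity. In a sparse Gaussian mixture the p-values have a concave distribution function, so every threshold carries a fixed fraction of the signal of every other. The reciprocal wealth is then summable, however the predictable weights are chosen. The proof has explicit constants and also yields the weak-signal stopping-time bound without its regret hypothesis.

## 1 INTRODUCTION

For a sequential test based on betting, Type I error control is usually immediate and power takes more work. This is the case for e-HC [1], which looks for rare and weak signals in a stream of p-values. At each step it bets on the next p-value falling below each of several thresholds, and it divides its capital among these bets using adaptive weights.

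The main guarantee for e-HC is the unified power lower bound [1, Theorem 2]. Its proof, including the almost-sure conclusion, passes through three auxiliary lemmas, a regret bound with a tuned learning rate, Freedman's inequality and the Borel–Cantelli lemma. It also leaves a gap. The regret bound is proved for weights updated with the one-step gains, whereas the algorithm updates them with the cumulative Higher Criticism statistics.

We show that the weights need no analysis. Under the Gaussian alternative all the bets are favorable, to comparable degrees, so any mixture of them succeeds. This shortens the proof and closes the gap.

Section 2 fixes the model and Section 3 reviews earlier work. Section 4 recalls the wealth process, and Section 5 states the theorem and its stopping-time corollary. Section 6 examines other alternatives. The complete proof of the theorem is in Appendices A and B.

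## 2 PROBLEM FORMULATION

We observe independent p-values $p_1,p_2,\ldots$ and write $\mathcal F_t=\sigma(p_1,\ldots,p_t)$.

**Hypotheses.** Under $H_0$ each $p_t$ is uniform on $[0,1]$. Under $H_1$ it has distribution function $Q_t$. The symbols $\mathbb P$ and $\mathbb E$ without a subscript refer to $H_1$.

The theory in [1] is developed for the *sparse Gaussian mixture*

$$p_t=1-\Phi(X_t),\qquad X_t\sim(1-\epsilon_t)N(0,1)+\epsilon_tN(\nu_t,1).$$

The sparsity $\epsilon_t\in[0,1]$ and the shift $\nu_t\ge0$ may vary arbitrarily with $t$. For a z-test on $n_t$ observations of mean $\mu_t$, the shift is $\mu_t\sqrt{n_t}$. In this model $Q_t$ is **concave**, because its density

$$1-\epsilon_t+\epsilon_t\exp\big(\nu_t\Phi^{-1}(1-u)-\nu_t^2/2\big)$$

is nonincreasing in $u$. We use no other property of the Gaussian distribution.

**Objective.** We seek a lower bound on the expected log-wealth of e-HC under $H_1$, and a proof that the wealth diverges almost surely.

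## 3 RELATED WORK

**Higher Criticism.** Donoho and Jin [2] detect sparse mixtures by scanning standardized counts of small p-values over thresholds. The sequential construction and the theorem studied here are due to [1], whose proof is the only earlier one we know. We keep its opening step, which applies Jensen's inequality and the definition of regret.

**Sequential Testing and Martingales.** Validity rests on Ville's inequality [3]. Durand and Wintenberger [4] obtain power guarantees under time-varying alternatives from regret bounds, concentration and Borel–Cantelli. We use a negative moment of the wealth instead. This is Chernoff's classical device [5], developed systematically for test supermartingales by Forré [6, Section 4.1].

**Online learning and aggregation.** Exponential weights are treated in [7]. Arnold et al. [8] prove power one for predictable mixtures of bets in tests of stochastic dominance, under a condition on the mixing weights. Decreasing p-value densities are a familiar feature of one-sided tests, and Hore, Wang and Ramdas [9] use them to learn calibrators online. Here they serve to compare the signal at different thresholds.

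**Our contributions.**

1. We prove both conclusions of [1, Theorem 2] for every predictable weighting rule, with no regret estimate or martingale concentration theorem.
2. We remove the regret hypothesis from [1, Theorem 3] in the Gaussian model.
3. We show that without concavity, divergence still holds when the regret is small, but can fail for the weights of e-HC.

## 4 ADAPTIVE MARTINGALE CONSTRUCTION

### 4.1 PER-THRESHOLD GAINS

Fix $\lambda>0$ and thresholds $0<u_1<\cdots<u_m<1$, and put $\sigma_j=\sqrt{u_j(1-u_j)}$. Following [1], define

$$B_{t,j}=\frac{\mathbb 1\{p_t\le u_j\}-u_j}{\sigma_j\sqrt t},\qquad \varphi_{t,j}=\mathbb E_{H_0}\big[e^{\lambda B_{t,j}}\big],\qquad g_{t,j}=\lambda B_{t,j}-\log\varphi_{t,j}.$$

Our constants are

$$\delta=\min_j\sigma_j^2,\qquad a=\lambda/\sqrt\delta,\qquad C=a^2+12a^3.$$

Thus $\lambda\le a$ and $|\lambda B_{t,j}|\le a/\sqrt t$. Under $H_0$, the variable $B_{t,j}$ has mean $0$ and variance $1/t$.

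### 4.2 AGGREGATION ACROSS THRESHOLDS

Let $(w_{t-1,j})_{j\le m}$ be *predictable weights*, that is, an $\mathcal F_{t-1}$-measurable probability vector for each $t$. The wealth and the rejection time are given by

$$G_t=\sum_jw_{t-1,j}\,e^{g_{t,j}},\qquad M_T=\prod_{t\le T}G_t,\qquad \tau_\alpha=\inf\{T:M_T\ge1/\alpha\}.$$

Since $\mathbb E_{H_0}[G_t\mid\mathcal F_{t-1}]=1$, the wealth is a nonnegative martingale of mean one under $H_0$. Ville's inequality therefore gives $\mathbb P_{H_0}(\tau_\alpha<\infty)\le\alpha$.

Algorithm 1 of [1] starts from uniform weights and, for a fixed $\gamma>0$, uses

$$w_{t,j}\propto w_{t-1,j}\,e^{\gamma Z_{t,j}},\qquad Z_{t,j}=\frac1{\sigma_j\sqrt t}\sum_{r\le t}\big(\mathbb 1\{p_r\le u_j\}-u_j\big).\tag{1}$$

## 5 POWER UNDER THE ALTERNATIVE

**Signal and regret.** Fix any index $j^*$ and set

$$s_t=\mathbb E[B_{t,j^*}],\qquad S(T)=\sum_{t\le T}s_t,\qquad R_T=\max_j\sum_{t\le T}g_{t,j}-\sum_{t\le T}\sum_jw_{t-1,j}\,g_{t,j}.$$

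By independence, $s_t$ is also the conditional mean of $B_{t,j^*}$ given $\mathcal F_{t-1}$.

**Theorem 1** (Unified power lower bound). *The following hold for any predictable weights, including (1).*

*(i) For every alternative and every $T\ge1$,*

$$\mathbb E[\log M_T]\ \ge\ \lambda S(T)-\frac{\lambda^2}2\log T-\mathbb E[R_T]-C.$$

*(ii) If every $Q_t$ is concave, as in the sparse Gaussian mixture, then for every $T\ge1$,*

$$\mathbb E[1/M_T]\ \le\ \exp\big(-\lambda\delta S(T)+a^2\log T+C\big).\tag{2}$$

*If moreover $S(T)/\log T\to\infty$, then $\log M_T\to\infty$ almost surely, and the test rejects with probability one.*

This contains [1, Theorem 2]. The regret is random, and the proof in [1] reads $R_T$ as a deterministic upper bound for it. Any such bound may replace $\mathbb E[R_T]$ in (i).

**Sketch of proof.** Part (i) follows from Jensen's inequality and a Taylor bound on $\log\varphi_{t,j}$. For (ii), concavity gives $\mathbb E[B_{t,j}]\ge\delta s_t$ for every $j$. The same Taylor bound then controls $\mathbb E[e^{-g_{t,j}}]$ uniformly in $j$, so the weights drop out. This gives (2), which is summable in $T$. Appendix B has the details.

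**Weak-signal stopping time.** Markov's inequality turns (2) into a bound on the detection delay.

**Corollary 2.** *Suppose every $Q_t$ is concave and, for some $c>0$, $S(T)\ge c\sqrt T$ for all large $T$. There is $K\ge1$ such that, for all predictable weights and all $\alpha,\beta\in(0,1)$,*

$$\mathbb P\left(\tau_\alpha\le\left\lceil\Big(\frac{2}{\lambda\delta c}\log\frac K{\alpha\beta}\Big)^2\right\rceil\right)\ge1-\beta.$$

For fixed $\beta$, this horizon is at most $C_\beta\big(\log(1/\alpha)+\sqrt{\log(1/\beta)}\big)^2$, with $C_\beta$ independent of $\alpha$. This is the conclusion of [1, Theorem 3].

## 6 BEHAVIOR BEYOND CONCAVITY

The results of this section are not needed for Theorem 1. They describe what happens outside the Gaussian model. First, small regret can take the place of concavity. This covers the gain-based weights analyzed in the appendix of [1].

**Proposition 3.** *Let the $Q_t$ be arbitrary, with $S(T)/\log T\to\infty$. If $\limsup R_T/S(T)\le0$ almost surely, then $\log M_T\to\infty$ almost surely. The condition on $R_T$ holds for the weights $w_{t,j}\propto\exp(\eta\sum_{r\le t}g_{r,j})$, for any fixed $\eta>0$.*

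For the weights (1), it is not enough that the signal p-values be stochastically smaller than uniform.

**Proposition 4.** *Use the weights (1) with thresholds $1/3,2/3$ and any $\lambda,\gamma>0$. There are a distribution function $F$ with $F(u)\ge u$ on $[0,1]$ and a sequence $(\epsilon_t)$ such that, under $Q_t(u)=(1-\epsilon_t)u+\epsilon_tF(u)$ and with $j^*=1$,*

$$S(T)/\log T\to\infty\qquad\text{but}\qquad\mathbb P(M_T\le1\text{ infinitely often})\ge1/2.$$

Together, the two propositions show that (1) does not in general satisfy a pathwise bound $R_T=O(\log T)$. The regret estimate in the appendix of [1] therefore cannot be transferred to these weights.

## 7 CONCLUSION AND FUTURE WORK

The power theorem for e-HC follows from the shape of the p-value distribution and a second-order expansion. Ignoring the weights costs a factor $\delta$ in (2). This does not affect the theorem, but it makes the delay bound conservative when the grid has points near $0$ or $1$. It would be useful to know how much of this factor the rule (1) recovers under time-varying Gaussian alternatives.

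# APPENDIX

## A AUXILIARY LEMMA

We need one standard estimate.

**Lemma 5** (Taylor bound). *If a random variable satisfies $|Y|\le r$, then*

$$\log\mathbb E[e^Y]\le\mathbb E[Y]+\tfrac12\mathbb E[Y^2]+2r^3.$$

*Proof.* If $r\le1$, combine $\log x\le x-1$ with $e^y\le1+y+y^2/2+|y|^3$, valid for $|y|\le1$. If $r>1$, the left side is at most $r\le\mathbb E[Y]+2r\le\mathbb E[Y]+2r^3$. $\square$

## B PROOF OF THE UNIFIED POWER LOWER BOUND

We use $\sum_{t\le T}1/t\le1+\log T$ and $\sum_{t\ge1}t^{-3/2}\le3$.

**Step 1: Expected log-wealth.** Lemma 5, applied under $H_0$ to $\lambda B_{t,j}$, gives

$$\log\varphi_{t,j}\le\frac{\lambda^2}{2t}+\frac{2a^3}{t^{3/2}}.\tag{3}$$

By Jensen's inequality and the definition of $R_T$,

$$\log M_T\ \ge\ \sum_{t\le T}\sum_jw_{t-1,j}\,g_{t,j}\ \ge\ \sum_{t\le T}g_{t,j^*}-R_T.\tag{4}$$

Take expectations and apply (3) to $\mathbb E[g_{t,j^*}]=\lambda s_t-\log\varphi_{t,j^*}$. Since $\lambda^2/2+6a^3\le C$, this proves (i).

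**Step 2: Every threshold carries signal.** Suppose $Q_t$ is concave. Then $D(u)=Q_t(u)-u$ is concave and nonnegative at $0$ and $1$, hence nonnegative throughout. For $u,v\in(0,1)$, comparison with the chords on either side of $u$ gives

$$D(v)\ \ge\ \min\Big(\frac vu,\frac{1-v}{1-u}\Big)D(u)\ \ge\ v(1-v)D(u).$$

Taking $v=u_j$ and $u=u_{j^*}$, we obtain

$$\mathbb E[B_{t,j}]=\frac{D(u_j)}{\sigma_j\sqrt t}\ \ge\ \sigma_j\sigma_{j^*}s_t\ \ge\ \delta s_t\qquad\text{for every }j.\tag{5}$$

**Step 3: The reciprocal wealth is summable.** Apply Lemma 5 under $H_1$ to $-\lambda B_{t,j}$ and add (3):

$$\log\mathbb E[e^{-g_{t,j}}]\le-\lambda\mathbb E[B_{t,j}]+\frac{a^2}t+\frac{4a^3}{t^{3/2}}.\tag{6}$$

Convexity of $1/x$ gives $1/G_t\le\sum_jw_{t-1,j}e^{-g_{t,j}}$. The weights are predictable and $p_t$ is independent of the past, so (5) and (6) yield

$$\mathbb E[1/G_t\mid\mathcal F_{t-1}]\le\exp\Big(-\lambda\delta s_t+\frac{a^2}t+\frac{4a^3}{t^{3/2}}\Big).$$

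Successive conditioning gives (2).

If $S(T)/\log T\to\infty$, the right side of (2) is eventually at most $T^{-2}$. Then $\sum_T1/M_T$ has finite expectation, so its terms tend to zero almost surely. That is, $M_T\to\infty$ almost surely, which proves (ii). $\square$

## C PROOF OF THE STOPPING-TIME BOUND

*Proof of Corollary 2.* By the hypothesis on $S(T)$, there is $K\ge1$ such that the right side of (2) is at most $Ke^{-\lambda\delta c\sqrt T/2}$ for all $T\ge1$. Hence

$$\mathbb P(\tau_\alpha>T)\le\mathbb P(1/M_T>\alpha)\le\frac K\alpha\,e^{-\lambda\delta c\sqrt T/2}.$$

At the stated horizon this is at most $\beta$. $\square$

## D PROOFS BEYOND CONCAVITY

Jensen's inequality and the bound on $B_{t,j}$ give $0\le\log\varphi_{t,j}\le a/\sqrt t$. Hence $g_{t,j}\le\lambda B_{t,j}\le a$ and $|g_{t,j}|\le2a/\sqrt t$.

*Proof of Proposition 3.* Put $M_T^*=\exp(\sum_{t\le T}g_{t,j^*})$. Inequality (6) does not use concavity, and it gives

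$$\mathbb E[1/M_T^*]\le\exp\big(-\lambda S(T)+a^2\log T+C\big).$$

So $\sum_Te^{\lambda S(T)/2}/M_T^*$ has finite expectation, and almost surely $\log M_T^*\ge\lambda S(T)/2$ for all large $T$. By (4), $\log M_T\ge\log M_T^*-R_T\to\infty$.

For the gain-based weights we use the usual potential argument [7]. Fix the data and apply Lemma 5 to $\eta g_{t,J}$, with $J$ drawn from $w_{t-1}$:

$$\log\sum_jw_{t-1,j}e^{\eta g_{t,j}}\le\eta\sum_jw_{t-1,j}\,g_{t,j}+O(1/t).$$

Summed over $t\le T$, the left sides telescope to

$$\log\Big(\frac1m\sum_je^{\eta\sum_{t\le T}g_{t,j}}\Big)\ \ge\ \eta\max_j\sum_{t\le T}g_{t,j}-\log m.$$

Thus $R_T\le O(\log T)=o(S(T))$. $\square$

*Proof of Proposition 4.* We deliver the signal in blocks too short for the weights to react.

**Step 1: The alternative.** Let $F$ have density $2,0,1$ on the three successive thirds of $[0,1]$. Then $F(u)\ge u$ and $F(1/3)=F(2/3)=2/3$.

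Choose an integer $b_1$ such that $\exp(x^{1/20})\ge4x$ for all $x\ge b_1$, and set $b_{k+1}=\lceil\exp(b_k^{1/20})\rceil$. Let $I_k$ be the set of integers in $(b_k,b_k+b_k^{3/5}]$. Take $\epsilon_t$ equal to a fixed $\epsilon\in(0,1)$ on these blocks and zero elsewhere.

Here $\sigma_1=\sigma_2=\sqrt2/3$, so $s_t=\epsilon_t/\sqrt{2t}$. For $2b_k\le T\le2b_{k+1}$, the block $I_k$ contributes at least a constant times $b_k^{1/10}$ to $S(T)$, while $\log T\le b_k^{1/20}+2$. Hence $S(T)/\log T\to\infty$.

**Step 2: The weights can miss a block.** Write $n=b_k$ and let $k\to\infty$. The number $h$ of block times up to $n$ satisfies $h\le2b_{k-1}\le2(\log n)^{20}$. Set

$$\xi_r=\mathbb 1\{1/3<p_r\le2/3\}-\tfrac13,\qquad N_t=\sum_{r\le t}\xi_r,\qquad V_t=\sum_{i\le t}N_i/\sqrt i.$$

By (1), $w_{t,1}\le w_{t,1}/w_{t,2}=e^{-\gamma V_t/\sigma_1}$.

The $\xi_r$ are independent, and off the blocks they have mean $0$ and variance $2/9$. The coefficient of $\xi_r$ in $V_n$ is $\sum_{i=r}^ni^{-1/2}$. It is at most $2\sqrt n$, and at least $\sqrt n/2$ when $r\le n/2$. So $V_n$ has mean $O(h\sqrt n)$, variance of order $n^2$, and summands of size $O(\sqrt n)$. Lindeberg's central limit theorem gives $\mathbb P(V_n\ge2n^{4/5})\to1/2$. Also $\mathbb E[N_n^2]\le n+h^2$. Therefore the event

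$$A=\{V_n\ge2n^{4/5},\ |N_n|\le n^{3/5}\}\in\mathcal F_n$$

has probability tending to $1/2$.

On $A$, for $n\le t\le n+n^{3/5}$, we have $|N_t|\le2n^{3/5}$ and so $V_t\ge2n^{4/5}-2n^{7/10}$. For large $k$ it follows that $w_{t-1,1}\le1/n$ for all $t\in I_k$.

**Step 3: The wealth then falls.** Let $\rho_t=\mathbb E[\sqrt{G_t}\mid\mathcal F_{t-1}]$. We use three bounds.

- Always $\rho_t\le e^{a/2}$.
- On $A$ and for $t\in I_k$, we have $\rho_t\le(1+e^a/n)^{1/2}$. Indeed $w_{t-1,1}\le1/n$, and $Q_t(2/3)=2/3$ gives $\mathbb E[e^{g_{t,2}}]=1$.
- Off the blocks $\mathbb E[G_t\mid\mathcal F_{t-1}]=1$, so
$$\rho_t=1-\tfrac12\mathbb E\big[(1-\sqrt{G_t})^2\mid\mathcal F_{t-1}\big]\le1-c_\lambda/t$$
for some $c_\lambda>0$. The inequality holds because $G_t\le e^{-\lambda/\sqrt{2t}}$ whenever $p_t>2/3$.

Take $T=b_{k+1}$. Condition successively back to time $n$, drop the indicator of $A$, and continue to time $0$. This gives

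$$\mathbb E\big[\mathbb 1_A\sqrt{M_T}\big]\le\exp\Big(\frac{ah+e^a}2-c_\lambda\sum_{2n<t\le T}\frac1t\Big)\longrightarrow0,$$

since the sum is $n^{1/20}-O(\log n)$. Thus $\liminf_k\mathbb P(M_{b_{k+1}}\le1)\ge1/2$, and the reverse Fatou lemma completes the proof. $\square$

## E TECHNICAL REMARKS

- **Predictable stakes.** The appendix of [1] also allows predictable $\lambda_t$ with $|\lambda_t|\le\lambda$. Applying (3) conditionally in Step 1 of Appendix B gives
$$\mathbb E[\log M_T]\ge\mathbb E\Big[\sum_{t\le T}\Big(\lambda_ts_t-\frac{\lambda_t^2}{2t}\Big)-R_T\Big]-6a^3.$$

- **The definition of the signal.** We use the definition of $s_t$ that accompanies the statement of [1, Theorem 2]. The appendix of [1] uses the conditional mean of $Z_{t,j^*}-Z_{t-1,j^*}$ instead. Those quantities sum in expectation to $\mathbb E[Z_{T,j^*}]=\sum_{t\le T}\sqrt{t/T}\,s_t$, which is at most $S(T)$ when all $s_t\ge0$. In the Gaussian model, Theorem 1(i) therefore also gives the fixed-$\lambda$ bound with that definition.
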